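\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{noitemsep,topsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tilt}{\textup{\textsc{Tilt}}}
\newcommand{\Move}{\textup{\textsc{Move}}}
\newcommand{\Merge}{\textup{\textsc{Merge}}}
\newcommand{\Braid}{\textup{\textsc{Braid}}}

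\title{Fast Couplings of the\\ Metropolis-Adjusted Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators and diagnostics built from coupled Markov chains are efficient when
the chains meet about as fast as they mix. On smooth, strongly log-concave
targets in dimension $d$, the Metropolis-adjusted Langevin algorithm mixes from
a warm start in roughly $\sqrt d$ iterations, but the step sizes that achieve
this lie beyond the reach of existing coupling analyses. This paper constructs a
coupling that meets in $\kappa^{3/2}\sqrt d$ iterations, up to logarithms, on
every such target with condition number $\kappa$. Its marginals are exact, and it
uses a polylogarithmic number of evaluations of the log-density and its gradient
per iteration. At each step size covered, no coupling can improve on its
worst-case meeting time by more than logarithmic factors. The construction is
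non-Markovian and rests on two general devices: an exact method for turning a
Gaussian proposal into a nearby accepted one, and a method for making two chains
meet at the same time once they can be made to meet at different times.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Running two copies of a Markov chain Monte Carlo algorithm until they coincide
has become a computational technique in its own right. The meeting time governs
the cost of unbiased estimators \citep{Jacob2020} and the sharpness of computable
convergence bounds \citep{Johnson1998,Biswas2019}. Two chains cannot meet faster
than they mix. \citet{Griffeath1975} showed that some coupling attains this
limit, but his construction requires the multi-step transition probabilities. The
practical question is whether one can come close to the limit using only the
ingredients of the sampler, at about the cost of running it.

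\citet{OLeary2020} settled the one-step version of this question for
Metropolis--Hastings kernels. Their experiments also showed that a coupling can
maximize the chance of meeting at every iteration and still deteriorate rapidly
with the dimension. They asked for couplings with better contraction, and for
non-Markovian couplings that can be run in practice.

We address the multi-step question for the Metropolis-adjusted Langevin algorithm
\citep[MALA;][]{Roberts1996}, under the standard assumptions for which its
worst-case mixing time is known. Section~\ref{sec:setting} describes the setting,
reviews earlier work and states our main theorem. To our knowledge it is the
first meeting time bound for an implementable coupling of MALA that matches the
$\sqrt d$ dependence of the mixing time under these assumptions.
Section~\ref{sec:construction} builds the coupling and proves that it is valid,
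and Section~\ref{sec:analysis} bounds its meeting time.
Section~\ref{sec:discussion} discusses limitations and open questions.

\section{Langevin Couplings}
\label{sec:setting}

\subsection{Setting and Definitions}

Let $\gamma=\mathrm N(0,I_d)$. We use $\wedge$ and $\vee$ for minimum and
maximum, $|\cdot|$ for the Euclidean norm, and $\mu(f)$ for $\int f\diff\mu$.
The target is $\pi\propto e^{-U}$ on $\R^d$, where $U$ is twice continuously
differentiable and
\begin{equation}\label{eq:class}
 mI\preceq\nabla^2U\preceq LI,\qquad m>0,\qquad \kappa:=L/m .
\end{equation}
Let $x_*$ be the minimizer of $U$. The MALA kernel $P$ with step size $h$ draws
$z\sim\gamma$, proposes
\[
 x'=x-h\nabla U(x)+\sqrt{2h}\,z ,
\]
and accepts with probability $a_x(z)=1\wedge e^{-\Delta(z)}$, where
\begin{equation}\label{eq:delta}
 \Delta(z)=U(x')-U(x)+\frac{|x-x'+h\nabla U(x')|^2}{4h}-\frac{|z|^2}{2}.
\end{equation}
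Write $Q$ for the proposal kernel, $A(x)=\gamma(a_x)$ and $\bar A=\pi(A)$. The
noise of an accepted proposal has law $\nu_x=a_x\gamma/A(x)$. The successive
accepted states form the jump chain, whose kernel $J$ is reversible for
$\tilde\pi=A\pi/\bar A$ \citep[see][]{Douc2011}.

A coupling is a pair of processes $(X_t)$, $(Y_t)$, each of which is a Markov
chain with kernel $P$. The pair itself need not be Markov. Its meeting time is
$\tau=\inf\{t: X_s=Y_s\text{ for all }s\ge t\}$. We call a coupling implementable
if it accesses the target only through values of $U$ and $\nabla U$, and we
measure cost by the number of these evaluations. Arithmetic is exact, and the
inversion of an explicit univariate distribution function counts as an elementary
operation. A law $\pi_0$ is $M$-warm if
$\lVert \mathrm d\pi_0/\mathrm d\pi\rVert_{L^2(\pi)}\le M$. This property is
preserved by $P$.

\subsection{Status Quo: Step-by-step Couplings}
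\label{sec:statusquo}

Under \eqref{eq:class}, \citet{Chewi2021} showed that the mixing time of MALA
from a warm start scales as $\sqrt d$ up to logarithms, and that step sizes
polynomially larger than $d^{-1/2}$ can make the spectral gap exponentially
small. \citet{Wu2022} obtained the rate $\kappa\sqrt d$ with
$h\approx1/(L\sqrt d)$, along with a matching lower bound. These arguments use
conductance and do not produce a coupling that can be run.

The couplings in use draw dependent proposals and then dependent acceptance
decisions, or couple the one-step kernels directly
\citep{Johnson1998,Jacob2020,OLeary2020}. The following rough calculation shows
what they are up against. Two proposal laws overlap only when the chains are
within about $\sqrt h$ of each other. If one chain accepts and the other rejects,
they separate by about $\sqrt{hd}$, and the drift may need $1/(mh)$ iterations to
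halve this distance. Under \eqref{eq:class} the rejection rate is only known to
be $O(hL\sqrt d)$. This allows about $\kappa\sqrt d$ further rejections in the
meantime, \emph{however small $h$ is}.

\citet{Eberle2014} obtained Wasserstein contraction for smoother perturbations of
Gaussian measures. \citet{BouRabee2024} obtained exact meeting in a regime where,
with good probability, no rejection occurs during an entire contraction epoch.
For random walk Metropolis, \citet{Papp2022} reduce the number of discordant
decisions by modifying the proposal noise along the gradient, and study the
result through scaling limits. We too modify the noise in a single direction.
However, we let the chains reject at different times and correct for this
afterwards.

\subsection{A Coupling That Meets at the Mixing Time}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Assume
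\eqref{eq:class}, let $N\ge 3\vee d\vee(mh)^{-1}$ and $\ell=\log N$, and suppose
that
\begin{equation}\label{eq:step}
 h\le\frac{c}{L\sqrt{\kappa d}\;\ell^{3}} .
\end{equation}
Then there are an integer $T\le C\ell^2/(mh)$ and an implementable coupling of
MALA such that:
\begin{enumerate}[label=(\alph*)]
\item from any starting pair, each block of $T$ iterations costs at most
$C\ell^2T$ evaluations in expectation;
\item if the laws of $X_0$ and $Y_0$ are $M$-warm, then $\tau<\infty$ almost
surely and
\[
 \P(\tau>jT)\le 2^{-j}+MN^{-7}\qquad\text{for all integers }j\ge0 .
\]
\end{enumerate}
\end{theorem}

The coupling is tuned using $h$, $m$ and $N$. The initial states may be
dependent, so the theorem covers the lagged pairs used by \citet{Jacob2020} and
\citet{Biswas2019}. Take $N$ to be a large multiple of
$(\kappa dM/\epsilon)^2$ and $h$ as large as \eqref{eq:step} allows. Then the
chains meet within $O(\kappa^{3/2}\sqrt d\,\ell^6)$ iterations with probability
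at least $1-\epsilon$. This matches the mixing time in $d$. The range
\eqref{eq:step} is smaller than that of \citet{Wu2022} by a factor $\sqrt\kappa$,
up to logarithms.

For each $h$ in this range the order $1/(mh)$ cannot be improved by any coupling.
Take $\pi=\mathrm N(0,I/m)$. In stationarity the first coordinate has mean
squared displacement at most $3h$ in one iteration. By reversibility and
$1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$, it has mean squared displacement at
most $3ht$ in $t$ iterations. Start the chains from $\pi$ conditioned on the
first coordinate being above $m^{-1/2}$ and below $-m^{-1/2}$, respectively. Both
laws are at most $7\pi$, so Chebyshev's inequality gives
$\P(\tau\le t)\le42\,mht$.

\paragraph{Conventions.} We rescale space so that $L=1$ and $m=1/\kappa$, which
does not affect the algorithms below. Set
\[
 \rho=h\sqrt d,\qquad r=\ell\sqrt d,\qquad K=\lceil\ell^2\rceil,\qquad
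 \delta=2^{-K/2},\qquad \alpha=c^{2/3}/\ell .
\]
Then $\rho^2\kappa\ell^3\le\alpha^3$, and $\rho\ell\sqrt\kappa$ and $1/N$ are at
most $\alpha$. The letter $C$ denotes universal constants that do not depend on
$c$ and may change from line to line. We take $c$ small, which forces $N\ge1/c$
to be large. A quantity is \emph{negligible} if for every $p$ it is at most
$C_pN^{-p}$, with $C_p$ depending only on $p$. Since $d,\kappa,1/h\le N$, this
property survives multiplication by fixed powers of these parameters. Finally,
the set of regular states is
\[
 \cR=\big\{x:\ |\nabla U(x)|\le r,\ \ \gamma(a_x<1/2)\le e^{-\ell^2}\big\}.
\]
On $\cR$ we have $A\ge1/4$. Lemma~\ref{lem:compare} below shows that
$\pi(\cR^c)$ is negligible.

\section{A Non-Markovian Coupling}
\label{sec:construction}

The construction has four layers. In Sections~\ref{sec:tilt} and~\ref{sec:move}
we turn a given Gaussian vector into an accepted proposal that lies very close to
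it. This lets two jump chains share their noise. In Section~\ref{sec:merge} we
steer the jump chains to a common state, which they may reach after different
numbers of iterations. In Section~\ref{sec:braid} we remove this difference.

\subsection{\textsc{Tilt}, an Exact Transport of Gaussian Noise}
\label{sec:tilt}

Let $b:\R^d\to[1/2,1]$ and $v:\R^d\to\R^d$ be measurable. We think of $v$ as an
approximation to $\nabla b$. Given $z\sim\gamma$, we want a nearby draw from
$b\gamma/\gamma(b)$. Rejection sampling is unsuitable, since each rejection moves
the point by about $\sqrt d$. We instead pass to a larger space on which the
change of measure is almost one-dimensional.

Let $\M$ be the law of $\omega=(z,z^1,t,\Xi)$, whose components are independent.
Here $z,z^1\sim\gamma$, and $t$ is the midpoint of a uniformly chosen dyadic
subinterval of $[0,1]$ of length $2^{-K}$. To draw $\Xi$, choose $j\ge0$ with
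probability $2^{-j-1}$, draw $\eta_1,\dots,\eta_j\sim\gamma$ independently, and
set $\Xi=2^{j+1}\prod_{i\le j}(1-b(\eta_i))$. Then $0\le\Xi\le2$ and
$\E\,\Xi=1/\gamma(b)$.

Let $\varpi=\arccos0$ denote a right angle. Following the rotation argument of
Maurey and Pisier \citep{Pisier1986}, define
\[
 \zeta(s)=z\cos(\varpi s)+z^1\sin(\varpi s),\qquad
 W=\zeta(t),\qquad \xi=-\zeta'(t)/\varpi .
\]
Given $t$, the pair $(W,\xi)$ is an orthogonal transformation of $(z,z^1)$. So
$W$ and $\xi$ are independent standard Gaussians, and
$z=W\cos(\varpi t)+\xi\sin(\varpi t)$.

Define the slope of an interval $[s,s']$ as
$\{b(\zeta(s))-b(\zeta(s'))\}/(s'-s)$. Start from $[0,1]$ and repeatedly pass to
the half that contains $t$. Stop after $K$ bisections, or earlier if either half
of the current interval has slope outside $[-1/2,1/2]$. Let $S$ be the slope of
the final interval. This is a Calder\'on--Zygmund stopping rule, and it ensures
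$|S|\le1/2$. With $[u]=(-1)\vee(u\wedge1)$, set
\[
 f_1(\omega)=1+\big[\varpi\,\Xi\,\langle\xi,v(W)\rangle\big],\qquad
 f_2(\omega)=1+\Xi S .
\]
Both functions take values in $[0,2]$. The first tilts a single coordinate of
$\xi$, and the second gives $z$ exactly the law we want.

\begin{algorithm}[ht]
\caption{$\Tilt(z)$}\label{alg:tilt}
\begin{enumerate}
\item Complete $z$ to $\omega=(z,z^1,t,\Xi)$ by drawing the other components.
\item Keep $t,\Xi,W$ and the part of $\xi$ orthogonal to $v(W)$. To the
coordinate of $\xi$ along $v(W)$, apply the increasing map that sends
$\mathrm N(0,1)$ to its conditional law under $f_1\M$. Call the result
$\omega'$. If $v(W)=0$, set $\omega'=\omega$.
\item Draw $\omega^\circ\sim\M$ and $V\sim\Unif[0,2]$ until
$V\le f_1(\omega^\circ)\vee f_2(\omega^\circ)$.
\item If $V>f_1(\omega^\circ)$, set $\omega''=\omega^\circ$.
\item Else set $\omega''=\omega'$ with probability
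$1\wedge\{f_2(\omega')/f_1(\omega')\}$, and otherwise draw $\omega''\sim f_2\M$
by rejection sampling from $\M$.
\item Return the first component of $\omega''$.
\end{enumerate}
\end{algorithm}

Steps 3--5 of Algorithm~\ref{alg:tilt} are a conditional form of correlated
rejection sampling \citep{Holenstein2007}. They give up a factor of two against a
maximal coupling, and in return their expected cost is bounded for every input.

\begin{prop}\label{prop:tilt}
For every input, \Tilt{} evaluates $b$ and $v$ at most $CK$ times in expectation.
If $z\sim\gamma$, its output has law $b\gamma/\gamma(b)$, and the first component
$z'$ of $\omega'$ satisfies
\[
 \E|z'-z|^2\le20\,\gamma(1\wedge|v|^2),\qquad
 \P(\omega''\ne\omega')\le\M(|f_1-f_2|).
\]
\end{prop}

\begin{proof}
Given $(z,z^1)$, the intervals at which the bisection can stop partition $[0,1]$,
and each is reached with probability equal to its length. The resulting sum
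telescopes, so $\E[S\mid z,z^1]=b(z)-b(z^1)$ and
$\E[f_2\mid z]=b(z)/\gamma(b)$. Thus $f_2\M$ is a probability measure with the
required first marginal. Since $f_1-1$ is odd in the coordinate of $\xi$ along
$v(W)$, the measure $f_1\M$ differs from $\M$ only in the conditional law of that
coordinate. Hence $\omega'\sim f_1\M$.

Let $\epsilon=\M(|f_1-f_2|)/2$. The density of $\omega''$ with respect to $\M$ is
\[
 \frac{(f_2-f_1)_++f_1\wedge f_2+\epsilon f_2}{1+\epsilon}=f_2,
\]
and $\P(\omega''\ne\omega')\le2\epsilon/(1+\epsilon)$.

The increasing map in Step 2 is optimal for quadratic cost. By the inequality of
\citet{Talagrand1996}, the squared Wasserstein distance from a standard Gaussian
is at most twice the relative entropy, and hence at most twice the $\chi^2$
divergence. Therefore
$\E|z'-z|^2\le2\M((f_1-1)^2)\le8\varpi^2\gamma(1\wedge|v|^2)$.

Each loop ends with probability at least $1/2$ per pass. Each pass takes at most
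$CK$ evaluations in expectation, which gives the cost.
\end{proof}

\subsection{\textsc{Move}, an Accepted Step with Prescribed Noise}
\label{sec:move}

We would like to apply \Tilt{} with $b=a_x$. But $\nabla a_x$ involves the
Hessian of $U$, which we cannot evaluate and which may oscillate on arbitrarily
fine scales. We therefore use a slightly larger function whose gradient is
accessible. Fix $x$, and with $x'$ the proposal made from $z$ set
\[
 R(z)=U(x')-U(x)-\langle\nabla U(x),x'-x\rangle,\qquad
 z_*=\sqrt{h/2}\,\nabla U(x),\qquad
 \chi(z)=\tfrac12z-z_*-\tfrac14\nabla R(z).
\]
Then $\nabla R(z_*)=0$ and $0\preceq\nabla^2R\preceq2hI$. Expanding the squares
in \eqref{eq:delta} gives
$\Delta=R-\langle\nabla R,\chi\rangle-|\nabla R|^2/8$. With
$z^+=z+\delta\chi(z)$, define
\begin{align*}
 \hat\Delta(z)&=R(z)-\frac{R(z^+)-R(z)}{\delta}-\frac{|\nabla R(z)|^2}{8},\\
 \hat v(z)&=\nabla R(z)-\frac{\nabla R(z^+)-\nabla R(z)}{\delta}
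            -\frac{\nabla R(z^+)}{2}.
\end{align*}
The bounds on $\nabla^2R$ give $0\le\Delta-\hat\Delta\le h\delta|\chi|^2$. Let
$\psi_0(u)=\frac12\vee(1\wedge e^{-u})$ and
$\psi(u)=\delta^{-1}\int_{u-\delta}^u\psi_0$, so that
$\psi_0\le\psi\le\psi_0+\delta$. We run \Tilt{} with
\[
 b=\psi(\hat\Delta)\ge a_x,\qquad v=\psi'(\hat\Delta)\,\hat v .
\]
Each value of $b$ or $v$ takes a bounded number of evaluations of $U$ and
$\nabla U$.

\begin{algorithm}[ht]
\caption{$\Move(x,z)$}\label{alg:move}
\begin{enumerate}
\item Run MALA from $x$ with fresh randomness until it first accepts, for at most
$K$ iterations. If it does not accept, return this constant path.
\item Else let $H$ be the number of iterations used and $z^\circ$ the accepted
noise.
\item Set $z''=\Tilt(z)$. With probability $a_x(z'')/b(z'')$ set $\tilde z=z''$,
and otherwise set $\tilde z=z^\circ$.
\item Return the path that stays at $x$ for $H-1$ iterations and then moves to
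$x-h\nabla U(x)+\sqrt{2h}\,\tilde z$.
\end{enumerate}
\end{algorithm}

The cap in Step 1 of Algorithm~\ref{alg:move} serves only to bound the cost. From
$x\in\cR$ it takes effect with probability at most $(3/4)^K$, which is
negligible. In the analysis we also use the \emph{uncapped} version, in which
Step 1 runs until it accepts.

\begin{prop}\label{prop:move}
For every input, the expected cost of \Move{} is at most $CK$. If $z\sim\gamma$,
its output is a MALA path stopped at its first acceptance or at time $K$,
whichever comes first. If moreover $x\in\cR$, then the uncapped version satisfies
$\E|\tilde z-z|^2\le C\rho^2\ell^2$.
\end{prop}

An ordinary rejection replaces the noise by a vector at distance about $\sqrt d$,
whereas \Move{} displaces it by much less than one. See Appendix~\ref{app:move}
for the proof.

\subsection{\textsc{Merge}, a Coupling of Accepted Moves}
\label{sec:merge}

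We next drive two sequences of moves with the same noise, apart from a feedback
term that pulls the second towards the first. This is a coupling by change of
measure in the spirit of \citet{Arnaudon2006}. We restore the law of the second
chain by one maximal coupling of the entire noise sequence, so that the feedback
terms are paid for through the sum of their squares.

The moves are divided into stages $j=0,\dots,j_*$. Let $\bar g_j=2^jmh$, and let
$j_*$ be the last index with $\bar g_j\le1/2$. Stage $0$ has
$\lceil10\ell/(mh)\rceil$ moves and gain $g_t=0$. Stage $j\ge1$ has
$\lceil4/\bar g_j\rceil$ moves and gain $g_t=\bar g_j$. The total number of moves
is $n\le C\ell/(mh)$.

Give each of the $2n$ calls to \Move{} an independent seed containing all of its
internal randomness. Starting from $(x_0,y_0)=(x,y)$, define for $t<n$
\begin{equation}\label{eq:steer}
 u_t=\frac{g_t(x_t-y_t)}{\sqrt{2h}},\qquad z'_t=z_t+u_t,
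\end{equation}
and let $x_{t+1}$ and $y_{t+1}$ be the endpoints of $\Move(x_t,z_t)$ and
$\Move(y_t,z_t')$. For fixed seeds, $u_t$ depends only on earlier noise. So the
map from $\mathbf z=(z_t)$ to $\mathbf z'=(z_t')$ is a bijection that preserves
Lebesgue measure, and one run of the recursion computes it or its inverse. If
$\mathbf z$ has the standard Gaussian density $q$, then $\mathbf z'$ has the
computable density $p(\mathbf z')=q(\mathbf z)$.

\begin{algorithm}[ht]
\caption{$\Merge(x,y)$}\label{alg:merge}
\begin{enumerate}
\item Draw the seeds and $\mathbf z\sim q$, and compute $\mathbf z'$. The seeds
stay fixed from now on.
\item With probability $1\wedge\{q(\mathbf z')/p(\mathbf z')\}$ set
$\mathbf z''=\mathbf z'$. Otherwise draw $\mathbf z''\sim q$ and
$V\sim\Unif[0,1]$ until $Vq(\mathbf z'')>p(\mathbf z'')$.
\item Form one path from the $n$ moves started at $x$ with noise $\mathbf z$, and
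another from the $n$ moves started at $y$ with noise $\mathbf z''$.
\item Add one MALA iteration to each path, using maximally coupled proposals, and
return the two paths.
\end{enumerate}
\end{algorithm}

Let $n_1=2n+1$. We say that Algorithm~\ref{alg:merge} \emph{succeeds} if its two
paths end at the same state and each has at most $n_1$ iterations. Their lengths
need not agree.

\begin{prop}\label{prop:merge}
For every $(x,y)$, each path returned by \Merge{} is marginally a MALA path run
up to a stopping time of its own. The expected cost is at most $CnK$.
\end{prop}

\begin{proof}
Step 2 is the maximal coupling of $p$ and $q$ with independent residuals
\citep[Algorithm 2]{OLeary2020}. So $\mathbf z''$ has density $q$ given the
seeds, as does $\mathbf z$. The first claim now follows from
Proposition~\ref{prop:move}. Given the seeds, the loop in Step 2 is entered with
probability $\lVert p-q\rVert_\TV$ and then makes $1/\lVert p-q\rVert_\TV$ passes
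on average. By Wald's identity its expected cost is at most that of one pass.
After averaging over the seeds, one pass costs at most $CnK$ by
Proposition~\ref{prop:move}.
\end{proof}

\subsection{Equal Times from Unequal Times with \textsc{Braid}}
\label{sec:braid}

A successful run of \Merge{} is a shift-coupling in the sense of
\citet{Aldous1993}. The difference of the two lengths may be as large as the
number of rejections. Waiting for a random walk to cancel it would take a time of
at least the order of its square, which is too long. We instead produce a few
more pairs of paths with common endpoints. Choosing one path from each pair gives
exponentially many routes to the same final state, and we select two routes of
the same length.

A \emph{link} from $(x,y)$ runs two independent chains for $n_0$ iterations and
then applies \Merge{} to their final states. This gives two paths: strand $1$
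from $x$ and strand $0$ from $y$. The link succeeds if \Merge{} does. Its lag
$\Lambda$ is the length of strand $1$ minus that of strand $0$. For an integer
$k\ge1$, let $T=(k+1)(n_0+n_1)$.

\begin{algorithm}[ht]
\caption{$\Braid(x,y)$}\label{alg:braid}
\begin{enumerate}
\item Draw link $0$ from $(x,y)$. For $i=1,\dots,k$, as long as no link has
failed, draw link $i$ with both strands starting at the endpoint of link $i-1$.
\item If all $k+1$ links succeed, draw $\beta,\beta'\in\{0,1\}^k$, each uniform,
so as to maximize the probability that
\begin{equation}\label{eq:clock}
 \Lambda_0+\textstyle\sum_{i=1}^k\beta_i\Lambda_i
 =\sum_{i=1}^k\beta_i'\Lambda_i .
\end{equation}
Otherwise draw them uniformly and independently.
\item Let $X$ follow strand $1$ of link $0$ and then strand $\beta_i$ of each
later link that was drawn. Let $Y$ follow strand $0$ of link $0$ and then the
strands $\beta_i'$.
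\item Extend both paths by fresh iterations of $P$, shared if the paths have the
same length and endpoint. Return the first $T$ iterations of each.
\end{enumerate}
\end{algorithm}

Step 2 of Algorithm~\ref{alg:braid} needs no evaluations and $O(k^2n_1)$
arithmetic operations. We tabulate the laws of the partial sums by convolution,
couple the two sides of \eqref{eq:clock} maximally, and sample the bits backwards
given their sums. The next result applies to any kernel $P$ with invariant law
$\pi$, and to any procedure in place of \Merge{} whose paths are marginally
$P$-chains run up to their own stopping times.

\begin{prop}\label{prop:braid}
For every $(x,y)$, each output of \Braid{} is a $P$-chain of length $T$. Suppose
that \Merge{} fails with probability at most $\theta$ when started from
$\pi\otimes\pi$, and that
$\cG=\{x:\lVert P^{n_0}(x,\cdot)-\pi\rVert_\TV\le\theta\}$ satisfies
$(n_1+1)\pi(\cG^c)\le\theta$. Then for $x,y\in\cG$,
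\[
 \P(X_T\ne Y_T)\le4(k+1)\theta+\sqrt{\frac{2\log\{1+(k+1)n_1\}}{k+1}} .
\]
\end{prop}

\begin{proof}
The vector $\beta$ is uniform given the links, so it is independent of them. Fix
its value. Given the earlier links, the strand selected in link $i$ is a stopped
$P$-chain. Whether or not that link succeeds, backward induction on $i$ shows
that what follows it is a fresh $P$-chain from the end of this strand. By the
strong Markov property $X$ is a $P$-chain. The same argument applies to $Y$.

If a link starts from two points of $\cG$, the input to its \Merge{} is within
$2\theta$ of $\pi\otimes\pi$ in total variation. From $\pi\otimes\pi$, a
successful run ends at one of the first $n_1+1$ states of a stationary chain. So
with probability at least $1-2\theta$ it succeeds and ends in $\cG$. We can
therefore couple the links with $k+1$ independent runs of \Merge{} from
$\pi\otimes\pi$ so that, outside an event of probability $4(k+1)\theta$, all
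links succeed and have the same lags as those runs. Assign lag zero to a failed
run. It remains to bound the probability that \eqref{eq:clock} fails when
$\Lambda_0,\dots,\Lambda_k$ are i.i.d.\ integers in $[-n_1,n_1]$.

Add an independent fair bit $\beta_0$ and let $\Sigma=\sum_{i=0}^k\beta_i\Lambda_i$.
Given the lags, $\Sigma$ takes at most $1+(k+1)n_1$ values. Since the bits are
independent, the conditional mutual informations satisfy
\[
 \sum_{i=0}^k\mathsf I(\beta_i;\Sigma\mid\Lambda)
 \le\mathsf I(\beta_0,\dots,\beta_k;\Sigma\mid\Lambda)\le\log\{1+(k+1)n_1\}.
\]
The terms on the left are equal by symmetry. Given the lags, the laws of $\Sigma$
conditional on $\beta_0=1$ and on $\beta_0=0$ are those of the two sides of
\eqref{eq:clock}. Let $\epsilon(\Lambda)$ be their total variation distance. Each
is at distance $\epsilon(\Lambda)/2$ from their average, so Pinsker's inequality
gives $\mathsf I(\beta_0;\Sigma\mid\Lambda)\ge\E[\epsilon(\Lambda)^2]/2$. Step 2
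fails to achieve \eqref{eq:clock} with probability $\E[\epsilon(\Lambda)]$, which
is thus at most the stated square root. When all links succeed and
\eqref{eq:clock} holds, the two routes end at the same state at the same time,
and this time is at most $T$.
\end{proof}

The coupling of Theorem~\ref{thm:main} applies \Braid{} to successive blocks of
$T$ iterations until the chains agree at the end of a block. From then on they
move together.

\section{Meeting Times}
\label{sec:analysis}

It remains to show that \Merge{} usually succeeds. Each move departs from a
contracting Gaussian recursion by about $\rho\sqrt h$. If these errors added up
linearly over $1/h$ moves, they would reach $\rho/\sqrt h$, which is nearly
$d^{1/4}$ at the largest step sizes. We show that reversibility makes them
cancel, so that their sum is only of order $\rho\ell$.

\subsection{Comparison with the Langevin Diffusion}

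Let $\mathrm dZ_t=-\nabla U(Z_t)\diff t+\sqrt2\diff B_t$ with $Z_0\sim\pi$. We use
the following standard facts \citep{Bakry2014}. The process is reversible, with
Dirichlet form $\pi(|\nabla f|^2)$ and spectral gap at least $m$. Also
$\operatorname{Var}(f(Z_t)\mid Z_0)\le2t$ for every $1$-Lipschitz $f$.

Let $\Pi$ be the law of $(Z_0,Z_h)$, which is symmetric, and let
$\Phi(x)=\E[Z_h\mid Z_0=x]$. The difference of two solutions driven by the same
$B$ solves a linear equation whose matrix is minus an average of Hessians. Hence
for all $x,y$ there is a matrix $H$ with
\begin{equation}\label{eq:Phi}
 \Phi(x)-\Phi(y)=H(x-y),\qquad \lVert H\rVert_{\rm op}\le e^{-mh},\qquad
 \lVert H-I\rVert_{\rm op}\le h .
\end{equation}

Let $w$ be the density of $\pi(\mathrm dx)Q(x,\mathrm dx')$ with respect to
$\Pi$, and let $w_*(x,x')=w(x,x')\wedge w(x',x)$. By the definition of the
acceptance probability,
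\begin{equation}\label{eq:flux}
 \bar A\,\tilde\pi(\mathrm dx)J(x,\mathrm dx')=w_*(x,x')\,\Pi(\mathrm dx,\mathrm dx').
\end{equation}
The next lemma is a Girsanov estimate of the kind used by \citet{Chewi2021}. We
prove it in Appendix~\ref{app:compare}.

\begin{lemma}\label{lem:compare}
We have $\lVert w_*-1\rVert_{L^2(\Pi)}\le C\rho$, and hence $\bar A\ge1-C\rho$.
The quantities $\Pi(w_*<1/2)$ and $\pi(\cR^c)$ are negligible.
\end{lemma}

Let $e(x)=\int x'J(x,\mathrm dx')-\Phi(x)$ be the error in the mean of one
accepted move. The following estimate shows that $e$ is nearly orthogonal to
slowly varying vector fields. For $F:\R^d\to\R^d$ write
$\lVert F\rVert^2=\pi(|F|^2)$,
$\lVert\nabla F\rVert^2=\sum_{i,j}\pi((\partial_iF_j)^2)$ and
$\cE_0(F)=\frac12\int|F(x')-F(x)|^2\diff\Pi$.

\begin{lemma}\label{lem:div}
For every bounded measurable $F$,
\[
 |\tilde\pi(\langle F,e\rangle)|\le C\rho\sqrt h\,
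 \big\{\cE_0(F)+h\lVert F\rVert^2\big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Psi_F(x,x')=\langle F(x),x'-\Phi(x)\rangle+\langle F(x'),x-\Phi(x')\rangle$.
This has mean zero under $\Pi$. By \eqref{eq:flux} and the symmetry of $w_*\Pi$,
\[
 2\bar A\,\tilde\pi(\langle F,e\rangle)=\int\Psi_F\,(w_*-1)\diff\Pi .
\]
By Lemma~\ref{lem:compare} it suffices to prove
\begin{equation}\label{eq:psi}
 \lVert\Psi_F\rVert_{L^2(\Pi)}^2\le Ch\{\cE_0(F)+h\lVert F\rVert^2\}.
\end{equation}

The conditional covariance of $Z_h$ given $Z_0$ is at most $2hI$. So for every
$F\in L^2(\pi)$,
\begin{equation}\label{eq:rough}
 \lVert\Psi_F\rVert_{L^2(\Pi)}\le2\sqrt{2h}\,\lVert F\rVert .
\end{equation}

Now let $F$ be smooth with compact support. We have
\[
 Z_h-\Phi(Z_0)=\sqrt2B_h-\int_0^h\big\{\nabla U(Z_t)-\E[\nabla U(Z_t)\mid Z_0]\big\}\diff t .
\]
Since $\nabla U$ is $1$-Lipschitz, the inner product of the last integral with
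$F(Z_0)$ has $L^2$ norm at most $h^{3/2}\lVert F\rVert$. Also
$\E|F(Z_t)-F(Z_0)|^2\le2t\lVert\nabla F\rVert^2$. By the It\^o isometry,
$\langle F(Z_0),Z_h-\Phi(Z_0)\rangle$ therefore differs in $L^2$ from
\[
 \mathcal I:=\sqrt2\int_0^h\langle F(Z_t),\mathrm dB_t\rangle
\]
by at most $\sqrt2h\lVert\nabla F\rVert+h^{3/2}\lVert F\rVert$. The second term of
$\Psi_F$ is equally close to the corresponding integral $\hat{\mathcal I}$ for the
reversed process $(Z_{h-t})$.

We combine these as in the forward--backward decomposition of \citet{Lyons1988}.
The Stratonovich integral of $F$ along $Z$ equals
$\mathcal I-\int_0^h(\langle F,\nabla U\rangle-\dv F)(Z_t)\diff t$, and it
changes sign when time is reversed. Thus
\[
 \mathcal I+\hat{\mathcal I}=2\int_0^h(\langle F,\nabla U\rangle-\dv F)(Z_t)\diff t .
\]
Two integrations by parts give the Bochner identity
\begin{equation}\label{eq:bochner}
 \pi\big((\langle F,\nabla U\rangle-\dv F)^2\big)
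 =\pi\Big(\sum_{i,j}\partial_iF_j\,\partial_jF_i+\langle F,\nabla^2U\,F\rangle\Big)
 \le\lVert\nabla F\rVert^2+\lVert F\rVert^2 ,
\end{equation}
in which the dimension does not appear. Altogether,
\begin{equation}\label{eq:smooth}
 \lVert\Psi_F\rVert_{L^2(\Pi)}\le Ch(\lVert\nabla F\rVert+\lVert F\rVert).
\end{equation}
By density and \eqref{eq:rough}, this extends to the domain of the Dirichlet form.

For general $F$, let $F_1$ be its componentwise spectral projection onto
$[0,1/h]$ for minus the generator, and let $F_2=F-F_1$. Since
$1-e^{-u}\ge(1\wedge u)/2$, we have
$h\lVert\nabla F_1\rVert^2+\lVert F_2\rVert^2\le2\cE_0(F)$. Applying
\eqref{eq:smooth} to $F_1$ and \eqref{eq:rough} to $F_2$ proves \eqref{eq:psi}.
\end{proof}

\subsection{Cancellation of the Errors}

For a sequence of moves with states $x_t$ and input noise $z_t$, define the errors
\[
 \varepsilon_t=x_{t+1}-\Phi(x_t)-\sqrt{2h}\,z_t .
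\]
We write $\lVert\cdot\rVert_2$ for the $L^2$ norm of a random vector.

\begin{lemma}\label{lem:cancel}
Let $x_0\sim\tilde\pi$, and use uncapped moves with independent $z_t\sim\gamma$.
For all $\lambda\in[h,1]$ and $t\ge1$,
\[
 \Big\lVert\sum_{s<t}(1-\lambda)^{t-1-s}\,1_\cR(x_s)\,\varepsilon_s\Big\rVert_2
 \le C\rho\ell\sqrt{h/\lambda}.
\]
\end{lemma}

\begin{proof}
The sequence $(x_s)$ is a stationary $J$-chain. With $\bar e=1_\cR\,e$,
\[
 1_\cR(x_s)\varepsilon_s=\bar e(x_s)
 +\sqrt{2h}\,1_\cR(x_s)\big\{\tilde z_s-z_s-\E[\tilde z_s-z_s\mid x_s]\big\}.
\]
The last terms are martingale differences with second moment at most
$Ch\rho^2\ell^2$, by Proposition~\ref{prop:move}. The squared weights sum to at
most $1/\lambda$, so these terms obey the stated bound.

For the remaining terms we use the resolvent method of \citet{Kipnis1986}. Let
$G=\sum_{j\ge0}(1+\lambda)^{-j-1}J^j\bar e$, so that
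$\bar e=\lambda G+G-JG$. On $\cR$ we have $\nu_x\le4\gamma$ and
$|x-x_*|\le\kappa r$. The map $x\mapsto\Phi(x)-x$ is $h$-Lipschitz and has mean
zero under $\pi$. It follows that $\bar e$, and hence $G$, is bounded by a fixed
power of $N$. Set
\[
 E=\lambda\tilde\pi(|G|^2)+\tfrac12\E|G(x_1)-G(x_0)|^2
  =\tilde\pi(\langle G,\bar e\rangle).
\]

Replacing $\bar e$ by $e$ on the right changes it by a negligible amount. Indeed,
\eqref{eq:flux} and Cauchy--Schwarz give
$\tilde\pi(1_{\cR^c}|e|)\le C\{hd\,\pi(\cR^c)\}^{1/2}$. Since $w_*\ge1/2$ outside
a negligible set and $\lambda\ge h$, \eqref{eq:flux} also shows that
$\cE_0(G)+h\lVert G\rVert^2$ is at most $2E$ plus a negligible term. So
Lemma~\ref{lem:div} yields $E\le C\rho\sqrt{hE}$ up to a negligible term. As
$\rho^2h\ge N^{-3}$, we conclude that $E\le C\rho^2h$.

Finally, write
\[
 \bar e(x_s)=\lambda G(x_s)+\{G(x_s)-G(x_{s+1})\}+\{G(x_{s+1})-JG(x_s)\}.
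\]
The weighted sum of the first terms has norm at most
$\lVert G(x_0)\rVert_2\le\sqrt{E/\lambda}$. By summation by parts, that of the
second terms has norm at most twice this. The third terms are martingale
differences with second moment at most $2E$, and contribute at most
$\sqrt{2E/\lambda}$.
\end{proof}

\subsection{Success of \textsc{Merge}}

\begin{prop}\label{prop:success}
Started from $\pi\otimes\pi$, \Merge{} fails with probability at most $C\alpha$.
\end{prop}

\begin{proof}
Since $\lVert\pi-\tilde\pi\rVert_\TV\le1-\bar A\le C\rho$, we may start from
$\tilde\pi\otimes\tilde\pi$ instead.

\emph{A pathwise bound.} Consider the recursion \eqref{eq:steer}. Let
$\varepsilon^x_t$ and $\varepsilon_t^y$ be the errors of the two sequences,
relative to $z_t$ and $z_t'$ respectively, and let $D_t=x_t-y_t$. With $H_t$ from
\eqref{eq:Phi},
\[
 D_{t+1}=(H_t-g_tI)D_t+\varepsilon_t^x-\varepsilon_t^y .
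\]
Fix a stage $j$, with starting time $s$ and gain $g$. Throughout this stage,
\[
 \lVert H_t-gI\rVert_{\rm op}\le(1-g)e^{-mh}+gh\le1-\bar g_j/2=:\varrho .
\]
Set $V_s^x=0$ and $V_{t+1}^x=(1-h-g)V_t^x+\varepsilon_t^x$. Define $V^y$ in the
same way and let $V=V^x-V^y$. Then
\[
 D_{t+1}-V_{t+1}=(H_t-gI)(D_t-V_t)+\{H_t-(1-h)I\}V_t ,
\]
and the matrix in braces has norm at most $2h$. Start from
$\Gamma_0^x=|x_0-x_*|$ and define, for $t>s$ up to the end of each stage,
\[
 \Gamma_t^x=\varrho^{\,t-s}\Gamma_s^x+|V_t^x|+2h\sum_{i=s}^{t-1}\varrho^{\,t-1-i}|V_i^x| .
\]
With $\Gamma^y$ defined likewise, we have $|D_t|\le\Gamma_t^x+\Gamma_t^y$ for all
$t\le n$. Each term on the right depends only on one chain and its own noise.
Moreover,
\begin{equation}\label{eq:energy}
 \sum_{i\le t}|u_i|^2\le\cK_t^x+\cK_t^y,\qquad\text{where }
 \cK_t^x=\frac1h\sum_{i\le t}g_i^2(\Gamma_i^x)^2 .
\end{equation}

\emph{The size of the bound.} Suppose that the noise of the $x$ sequence is
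standard Gaussian and independent of the seeds. Outside an event of negligible
probability, this sequence stays in $\cR$ and no cap takes effect. For the moment
estimates that follow, we may therefore use uncapped moves and the errors
$1_\cR(x_t)\varepsilon_t^x$. By Lemma~\ref{lem:cancel} with $\lambda=h+g$, the
last two terms of $\Gamma_t^x$ have $L^2$ norm at most
\[
 C\rho\ell\sqrt{\frac{h}{h+g}}\Big(1+\frac{4h}{\bar g_j}\Big)\le C\sigma_j,
 \qquad \sigma_j:=\rho\ell\sqrt{\kappa h/\bar g_j}.
\]
Here we used $h+g\ge(h+\bar g_j)/2$ and $h/\bar g_j\le\kappa$.

We have $\lVert\Gamma_0^x\rVert_2\le C\kappa\sqrt d$, and stage $0$ multiplies
this term by at most $N^{-5}$. Each later stage multiplies its initial value by
at most $e^{-2}$, while $\sigma_{j-1}=\sqrt2\,\sigma_j$. By induction,
$\lVert\Gamma_t^x\rVert_2\le C\sigma_j$ throughout every stage $j\ge1$. Each of
the at most $2\ell$ stages then contributes at most $C\rho^2\ell^2\kappa$ to the
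mean of $\cK^x_{n-1}$, for a total of at most $C\alpha^3$. Also
$\lVert\Gamma_n^x\rVert_2\le C\rho\ell\sqrt{\kappa h}$. Returning to the original
variables, we obtain
\begin{equation}\label{eq:marginal}
 \P(\cK_{n-1}^x>\alpha^2/2)\le C\alpha,\qquad
 \E\big[1\wedge(\Gamma_n^x/\sqrt h)\big]\le C\alpha .
\end{equation}
The same bounds hold for the $y$ sequence whenever its noise is standard Gaussian
and independent of the seeds.

\emph{The change of measure.} Let $\bS$ be the law of the recursion, including
its initial states and seeds, when $\mathbf z\sim q$. Let $\bS'$ be its law when
instead $\mathbf z'\sim q$. The initial states and seeds have the same law under
both, so $\P(\mathbf z''\ne\mathbf z')=\lVert\bS-\bS'\rVert_\TV$.

Let $\cF_t$ be generated by the initial states and by the noise and seeds of
index less than $t$. Let $\upsilon$ be the first $t$ with
$\sum_{i\le t}|u_i|^2>\alpha^2$, or $n$ if there is none. This is a stopping
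time, since $u_t$ is $\cF_t$-measurable. Given $\cF_t$, the vector $z_t'$ is
$\mathrm N(u_t,I)$ under $\bS$ and $\mathrm N(0,I)$ under $\bS'$. So the relative
entropy on $\cF_\upsilon$ is at most $\alpha^2/2$, and by Pinsker's inequality
the two laws differ by at most $\alpha/2$ on $\cF_\upsilon$.

By \eqref{eq:energy}, $\upsilon<n$ implies that $\cK_\upsilon^x$ or
$\cK_\upsilon^y$ exceeds $\alpha^2/2$. We bound the first possibility by
\eqref{eq:marginal} under $\bS$. The second is an event in $\cF_\upsilon$, so we
can bound it under $\bS'$ at a cost of $\alpha/2$. Therefore
$\bS(\upsilon<n)\le C\alpha$, and
\[
 \lVert\bS-\bS'\rVert_\TV\le\bS(\upsilon<n)+\alpha/2\le C\alpha .
\]

\emph{The last iteration.} When $\mathbf z''=\mathbf z'$, the paths of Step 3
satisfy $|x_n-y_n|\le\Gamma_n^x+\Gamma_n^y$. Both of these paths have standard
Gaussian noise, so \eqref{eq:marginal} applies to each. The map
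$x\mapsto x-h\nabla U(x)$ is $1$-Lipschitz, so the proposals in Step 4 differ
with conditional probability at most $1\wedge(|x_n-y_n|/\sqrt h)$. They thus
differ with probability at most $C\alpha$ overall.

Up to negligible terms, each proposal is rejected with probability
$\tilde\pi(1-A)\le C\rho$. Finally, $n$ uncapped moves from $\tilde\pi$ contain
$n(1/\bar A-1)\le C\rho n$ rejections on average. By Markov's inequality each
path has more than $n_1$ iterations with probability at most $C\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\theta_0=C\alpha$ be the bound in Proposition~\ref{prop:success}, and set
\[
 \theta=\theta_0+2/N,\qquad t_0=\lceil40\ell/(mh)\rceil,\qquad
 n_0=n_1+2t_0,\qquad k=\lceil200\ell\rceil .
\]
The remaining hypothesis of Proposition~\ref{prop:braid} is supplied by the
following lemma, proved in Appendix~\ref{app:mixing}.

\begin{lemma}\label{lem:mixing}
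The set $\cG=\{x:\lVert P^{n_0}(x,\cdot)-\pi\rVert_\TV\le\theta\}$ satisfies
$\pi(\cG^c)\le N^{-16}$.
\end{lemma}

With these choices $T=(k+1)(n_0+n_1)\le C\ell^2/(mh)$.
Proposition~\ref{prop:braid} shows that the marginals are exact. By
Proposition~\ref{prop:merge}, the expected cost of a block is at most
$C(k+1)(n_0+nK)+CT\le C\ell^2T$, which proves (a).

For $c$ small we have $1+(k+1)n_1\le N^3$ and
$4(k+1)\theta\le Cc^{2/3}\le1/4$. By Proposition~\ref{prop:braid}, a block that
starts in $\cG\times\cG$ then ends in agreement with probability at least $1/2$.
Both chains are $M$-warm at all times, so each starts a given block outside $\cG$
with probability at most $MN^{-8}$. Hence $p_j=\P(X_{jT}\ne Y_{jT})$ satisfies
$p_{j+1}\le p_j/2+2MN^{-8}$. This gives
\[
 \P(\tau>jT)\le p_j\le2^{-j}+4MN^{-8}\le2^{-j}+MN^{-7}.
\]

Finally, $P^T$ is ergodic because it has a component with an everywhere positive
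density. So each chain starts a long-run fraction $\pi(\cG)>1/2$ of its blocks in
$\cG$, and infinitely many blocks start in $\cG\times\cG$. The conditional
Borel--Cantelli lemma gives $\tau<\infty$ almost surely. \qed

\section{Discussion}
\label{sec:discussion}

On smooth, well-conditioned log-concave targets, two MALA chains can be made to
meet for about the price of running one until it mixes. They do not have to agree
on when to reject. It is enough to couple their accepted moves and to reconcile
their clocks afterwards. Propositions~\ref{prop:tilt} and~\ref{prop:braid} make no
use of convexity or of the Langevin proposal, and may be useful for other
samplers. Looking ahead to improve a coupling has a precedent in the work of
\citet{Hayes2003} on colorings, and the counting argument in
Proposition~\ref{prop:braid} is in the spirit of the entropy method of
\citet{Kaimanovich1983}.

The result has several limitations. We lose a factor $\sqrt\kappa$ relative to
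the best mixing bound. This loss arises because \eqref{eq:bochner} and the
pathwise bound use only the largest and smallest curvature, and we do not know
whether it can be avoided. We also assume a warm start. Some such assumption is
needed for MALA itself to mix in $\sqrt d$ iterations \citep{Lee2021}, and
\citet{Altschuler2024} show how to produce one at a comparable cost. The tail
bound in Theorem~\ref{thm:main} levels off at $MN^{-7}$, so it controls quantiles
of $\tau$ but not the moments required by the usual variance bounds for unbiased
estimators. We have not optimized the constants or the powers of $\ell$, and we
have not tested the coupling numerically.

Two further questions seem natural. Our step sizes keep the rejection rate
polylogarithmically small, and it would be valuable to reach a constant rejection
rate and the $d^{-1/3}$ step sizes available for smoother targets. Also, the
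calculation in Section~\ref{sec:statusquo} is only a heuristic. We have not
proved that every Markovian coupling of MALA must be slower than the one given
here.

\appendix
\section{Appendix}

Appendix~\ref{app:move} treats Algorithm~\ref{alg:move}.
Appendices~\ref{app:compare} and~\ref{app:mixing} prove
Lemmas~\ref{lem:compare} and~\ref{lem:mixing}.

\subsection{Validity, accuracy, and computation cost of \textsc{Move}}
\label{app:move}

\begin{proof}[Proof of Proposition~\ref{prop:move}]
The cost bound follows from Proposition~\ref{prop:tilt}. Given that Step 1
accepts, $z^\circ$ has law $\nu_x$ and is independent of $H$. Independently of
both, $z''\sim b\gamma/\gamma(b)$, so given that it is retained in Step 3 it also
has law $\nu_x$. Thus $\tilde z\sim\nu_x$ is independent of $H$, which proves
validity.

Now let $x\in\cR$. Since $\nabla\chi=I/2-\nabla^2R/4$, differentiation gives
\[
 \nabla\hat\Delta(z)=\hat v(z)+\tfrac14\nabla^2R(z)\{\nabla R(z^+)-\nabla R(z)\}.
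\]
We have $|z_*|\le r$. On the ball $\mathcal B=\{|z|\le2r\}$ it follows that
$|\nabla R|\le6hr$, $|\chi|\le3r$, $|\hat v|\le18hr$ and
$|\nabla\hat\Delta-\hat v|\le3h^2r\delta$. Also $\hat v$ and $\psi'$ are
$(C/\delta)$-Lipschitz, and $|\psi'|\le1$. As $hr=\rho\ell\le1$, we obtain on
$\mathcal B$
\begin{equation}\label{eq:bv}
 |v|\vee|\nabla b|\le C\rho\ell,\qquad |\nabla b-v|\le C\delta,\qquad
 \operatorname{Lip}(v)\le C/\delta .
\end{equation}

We claim that $\M(|f_1-f_2|)$ is negligible. The event
$\mathcal A=\{|z|\vee|z^1|\le r\}$ has negligible complement, and on it the curve
$\zeta$ stays in $\mathcal B$. On $\mathcal A$, the slope of a fixed interval is
the average over that interval of
\[
 -\langle\nabla b(\zeta(s)),\zeta'(s)\rangle\,1_{\mathcal B}(\zeta(s)).
\]
For each $s$, $\zeta'(s)/\varpi$ is standard Gaussian and independent of
$\zeta(s)$. So given $\zeta(s)$, the displayed variable is a centered Gaussian
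with variance at most $C\rho^2\ell^2$. By Jensen's inequality,
\[
 \E\big[1_{\mathcal A}\exp\{\text{slope}^2/(C\rho^2\ell^2)\}\big]\le2 .
\]
Given $t$, the bisection examines intervals from a fixed list of $2K$. Since
$\rho\ell\le\ell^{-2}$, it stops early with negligible probability.

If it does not stop early and $\mathcal A$ holds, then $S$ is the slope of the
interval of length $2^{-K}=\delta^2$ around $t$. On that interval
$|\zeta(s)-W|$ and $|\zeta'(s)+\varpi\xi|$ are at most $Cr\delta^2$. By
\eqref{eq:bv}, $|S-\varpi\langle\xi,v(W)\rangle|\le Cr^2\delta$. Since
$|\Xi S|\le1$, this gives $|f_1-f_2|\le Cr^2\delta$, and the claim follows.

Next, $z''$ is discarded in Step 3 with probability
$1-A(x)/\gamma(b)\le2\gamma(b-a_x)$. Where $a_x\ge1/2$ we have
$a_x=\psi_0(\Delta)$, and hence $b-a_x\le\delta+h\delta|\chi|^2$. By the
definition of $\cR$, the probability of discarding $z''$ is negligible.

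Thus, except with negligible probability, $\tilde z$ equals the vector $z'$ of
Proposition~\ref{prop:tilt}. That proposition and \eqref{eq:bv} give
$\E|z'-z|^2\le C\rho^2\ell^2$. Since $\nu_x\le4\gamma$, we have
$\E|\tilde z-z|^4\le Cd^2$. By Cauchy--Schwarz the exceptional event contributes
a negligible amount to $\E|\tilde z-z|^2$.
\end{proof}

\subsection{Comparison of the proposal with the diffusion}
\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
For $u\in\R^d$, a change of variables and $\nabla^2U\preceq I$ give
\[
 1=\int e^{U(x)-U(x-u)}\pi(\mathrm dx)\ge e^{-|u|^2/2}\,
 \pi\big(e^{\langle u,\nabla U\rangle}\big).
\]
Averaging the resulting bound on $\pi(e^{\langle u,\nabla U\rangle})$ over
$u\sim\mathrm N(0,I/2)$ yields $\pi(e^{|\nabla U|^2/4})\le2^{d/2}$. In particular
$\pi(|\nabla U|>r)$ is negligible.

Write $\lVert V\rVert_{\exp}=\inf\{s>0:\E e^{|V|/s}\le2\}$, which is a norm. Let
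\[
 \mathcal N=\frac1{\sqrt2}\int_0^h\langle\nabla U(Z_t)-\nabla U(Z_0),\mathrm dB_t\rangle .
\]
Its quadratic variation $\mathcal V$ satisfies
\[
 \mathcal V\le\frac12\int_0^h|Z_t-Z_0|^2\diff t
 \le2\int_0^h|B_t|^2\diff t+h^2\int_0^h|\nabla U(Z_t)|^2\diff t ,
\]
so $\lVert\mathcal V\rVert_{\exp}\le Ch^2d=C\rho^2$. Novikov's condition therefore
holds. By Girsanov's theorem, $\mathcal L=e^{\mathcal N-\mathcal V/2}$ is the
density of the process whose drift is frozen at $-\nabla U(Z_0)$. Hence
$w(Z_0,Z_h)=\E[\mathcal L\mid Z_0,Z_h]$.

Cauchy--Schwarz gives $\E e^{s\mathcal N}\le(\E e^{2s^2\mathcal V})^{1/2}$, so
$\lVert\log\mathcal L\rVert_{\exp}\le C\rho$. Using $|e^u-1|\le|u|e^{|u|}$ and
conditional Jensen, we find
\[
 \lVert w-1\rVert_{L^p(\Pi)}\le Cp\rho\qquad\text{for }1\le p\le1/(C\rho).
\]
The case $p=2$ and symmetry give the bound on $w_*-1$, and $\bar A=\Pi(w_*)$.

Taking $p$ to be a small multiple of $1/\rho$ gives
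$\Pi(|w-1|>1/4)\le e^{-1/(C\rho)}$. This is negligible because
$\rho\le\ell^{-3}$, and so is $\Pi(w_*<1/2)$. If $w(x,x')$ and $w(x',x)$ both lie
in $[3/4,5/4]$, then the acceptance probability $w_*/w$ is at least $3/5$. By
Cauchy--Schwarz, $\int\gamma(a_x<1/2)\,\pi(\mathrm dx)\le Ce^{-\ell^3/C}$.
Markov's inequality now shows that $\pi(\cR^c)$ is negligible.
\end{proof}

\subsection{Mixing from most starting points}
\label{app:mixing}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
We first show that
\begin{equation}\label{eq:warm}
 \lVert P^tf-\pi(f)\rVert_{L^2(\pi)}\le N^{-9}\lVert f\rVert_\infty
 \qquad\text{for }t\ge t_0 .
\end{equation}
Let $P_0$ be the kernel of $Z_h$ given $Z_0$, and let
\[
 P_1(x,\mathrm dx')=\tfrac12\,1\{w_*(x,x')\ge1/2\}\,P_0(x,\mathrm dx').
\]
By \eqref{eq:flux}, $P_2=P-P_1$ is a nonnegative kernel, and it is
$\pi$-symmetric. Its total mass at $x$ is $1/2+\eta(x)$, where
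$0\le\eta\le1/2$ and $\pi(\eta)$ is negligible.

Let $\pi(f)=0$ and $|f|\le1$, and write $\lVert\cdot\rVert$ for the norm of
$L^2(\pi)$. Then
$\lVert P_1f\rVert\le\frac12e^{-mh}\lVert f\rVert+\lVert\eta\rVert$. From
$(P_2f)^2\le(1/2+\eta)P_2(f^2)$ and symmetry we get
$\lVert P_2f\rVert^2\le\frac14\lVert f\rVert^2+2\pi(\eta)$. Therefore
\[
 \lVert Pf\rVert\le(1-mh/4)\lVert f\rVert+3\sqrt{\pi(\eta)} .
\]
Since $|Pf|\le1$, we can iterate. This bounds $\lVert P^tf\rVert$ by $e^{-mht/4}$
plus a negligible term, and \eqref{eq:warm} follows.

Now run \Merge{} from a fixed $x$ and an independent $y\sim\pi$. Let
$\theta(x)$ be its failure probability, so that
$\int\theta(x)\pi(\mathrm dx)\le\theta_0$. Let $\mu_j$ be the law of the endpoint
restricted to the event that the run succeeds and the path from $x$ has length
$j$. On success the endpoint is one of the first $n_1+1$ states of the stationary
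chain from $y$. Hence $\mu_j\le(n_1+1)\pi$.

With $t_1=n_1+t_0$, the strong Markov property gives
\[
 P^{t_1}(x,\cdot)\ge\sum_{j\le n_1}\mu_jP^{t_1-j},
\]
and the right side has total mass $1-\theta(x)$. By reversibility we may apply
\eqref{eq:warm} to the density of each $\mu_j$. Writing
$d_t(x)=\lVert P^t(x,\cdot)-\pi\rVert_\TV$, we obtain
\[
 d_{t_1}(x)\le\theta(x)+(n_1+1)^2N^{-9}\le\theta(x)+1/N .
\]
Thus $\pi(d_{t_1})\le\theta_0+1/N$. By convexity $d_{n_0}\le P^{t_0}d_{t_1}$.
Applying \eqref{eq:warm} to $d_{t_1}$ and using Chebyshev's inequality gives
$\pi(d_{n_0}>\theta_0+2/N)\le N^{-16}$.
\end{proof}

\end{document}
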